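\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\lin}{lin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On eigenvectors of convex processes:\\ a proof by the intermediate value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral tests for the controllability of convex processes rest on the existence of eigenvectors in weakly invariant cones. Eising and Camlibel proved such an existence theorem for cones that may contain lines, by reducing it to an earlier theorem for pointed cones. This paper gives a short proof that assumes neither the pointed case nor a fixed point theorem. It follows the point of least norm in a moving convex set and applies the intermediate value theorem. In addition, a separate argument shows that three assumptions of the theorem, among them closedness of the process, can be dropped.
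\end{abstract}

\section{Introduction}

The Perron--Frobenius theorem has a counterpart for convex processes. If $H$ is a closed convex process and $K$ is a nonzero, pointed, weakly $H$ invariant closed convex cone with $H(0)\cap K=\{0\}$, then $H$ has an eigenvector in $K$ with a nonnegative eigenvalue. In this form the result is due to Kaba and Camlibel \cite[Thm.~3.2]{KC}, with earlier versions in \cite[Thm.~4.1]{AFO}, \cite[Thm.~2.1]{PD} and \cite[Thm.~2.13]{Smirnov} (we follow the account in \cite{EC}). Eising and Camlibel \cite[Thm.~3.7]{EC} extended it to cones containing lines, and used the extension in \cite{EC2} to characterize reachability and stabilizability.

Their proof constructs an auxiliary process on a pointed part of $K$. It shows that this process is closed, by a closedness criterion for sums of convex sets \cite[Lem.~3.5]{EC}, and matches its nonnegative eigenvalues with eigenvalues of $H$ \cite[Lem.~2.1, Thm.~3.6]{EC}. The existence of an eigenvector is then quoted from the pointed theorem. We know of no other proof of their result.

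Here we prove that result, stated below as Theorem~\ref{thm:main}, from first principles, the pointed case included. The auxiliary process, the closedness criterion and the comparison of spectra are not needed. Existence comes from Lemma~\ref{lem:ivt}, which finds the eigenvalue by means of one continuous real function on $[0,1]$. The only facts borrowed from convexity are that a compact set has a compact convex hull and that a compact convex set has a unique point of least norm.

Several ingredients have precedents. Projecting along the largest subspace in $K$, and correcting the resulting vector at the end, are taken from \cite{EC}. The closest work in method that we know is that of Leizarowitz \cite{Leizarowitz}, who characterizes the maximal eigenvalue by separating $K$ from the cones $\{y-\lambda x\mid x\in K,\ y\in H(x)\}$. The moving sets below are compact versions of these cones, and taking a nearest point is the textbook way to separate. A fixed point theorem is a classical route to Perron--Frobenius results (see e.g.\ \cite{BT}). Using connectedness of an interval in its place is familiar from elementary proofs of minimax theorems such as \cite{Komiya}.

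Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:assumptions}, on which that proof does not depend, examines which assumptions are needed.

\section{Preliminaries}\label{sec:prelim}

We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm. A \emph{convex cone} is a nonempty set closed under addition and under multiplication by nonnegative scalars. The largest subspace in a convex cone $K$ is $\lin(K)=K\cap -K$, and $K$ is \emph{pointed} if $\lin(K)=\{0\}$. Note that
\begin{equation}\label{eq:add}
x\in K\setminus\lin(K),\quad u\in K\quad\Longrightarrow\quad x+u\in K\setminus\lin(K),
\end{equation}
since otherwise $-x=u-(x+u)\in K$. In particular, $K\setminus\lin(K)$ is convex.

A set-valued map $H:\R^n\rightrightarrows\R^n$ is a (\emph{closed}) \emph{convex process} if its graph $\gr(H)=\{(x,y)\mid y\in H(x)\}$ is a (closed) convex cone. The process $L_-(H)$ is the one whose graph is $\lin(\gr(H))\subseteq\gr(H)$. For $X\subseteq\R^n$ and $\lambda\in\R$ we put
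\[
(H-\lambda I)X=\{y-\lambda x\mid x\in X,\ y\in H(x)\}.
\]
A convex cone $K$ is \emph{weakly $H$ invariant} if $H(x)$ meets $K$ for every $x\in K$. A nonzero vector $\xi$ with $\lambda\xi\in H(\xi)$ is an \emph{eigenvector} of $H$ with \emph{eigenvalue} $\lambda$.

We use two standard facts. First, the convex hull of a compact subset of a Euclidean space is compact \cite[Thm.~17.2]{Rockafellar}. Second, a nonempty compact convex set $D$ has a unique point $p$ of least norm, and
\begin{equation}\label{eq:nearest}
|p|^2\le\ip{p}{d}\qquad\text{for all } d\in D,
\end{equation}
as one sees by expanding $|p|^2\le|p+s(d-p)|^2$ for small $s>0$.

\section{Main results}\label{sec:main}

Writing $\lambda=t/(1-t)$ turns the eigenvalue equation $\lambda x=y$ into $tx=(1-t)y$. We first solve this equation in a compact convex set of pairs.

\begin{lemma}\label{lem:ivt}
Let $S\subseteq\R^n\times\R^n$ be nonempty, compact and convex, and let $X$ be the set of its first components. Suppose that, for every $(x,y)\in S$, the vector $y$ is a nonnegative multiple of a point of $X$. Then $tx=(1-t)y$ for some $(x,y)\in S$ and $t\in[0,1]$.
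\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $p_t$ be the point of least norm in the compact convex set
\[
D_t=\{tx-(1-t)y\mid (x,y)\in S\},
\qquad\text{and let}\qquad
f(t)=\min_{x\in X}\ip{p_t}{x}.
\]
If $t_k\to t$, then any cluster point $p$ of the bounded sequence $(p_{t_k})$ lies in $D_t$, by compactness of $S$, and satisfies $|p|\le|tx-(1-t)y|$ for all $(x,y)\in S$. Hence $p=p_t$. So $p_t$ is continuous in $t$, and so is $f$.

Since $D_1=X$, we have $f(1)\ge0$ by \eqref{eq:nearest}. If $f(0)\ge0$, take $t=0$. Otherwise take a zero $t$ of $f$, which exists by the intermediate value theorem. In both cases
\[
f(t)\ge0\qquad\text{and}\qquad t f(t)=0.
\]
Choose $(x,y)\in S$ with $\ip{p_t}{x}=f(t)$. As $f(t)\ge0$ and $y$ is a nonnegative multiple of a point of $X$, we have $\ip{p_t}{y}\ge0$. Now \eqref{eq:nearest} gives
\[
|p_t|^2\le\ip{p_t}{tx-(1-t)y}=tf(t)-(1-t)\ip{p_t}{y}\le0 .
\]
Thus $0=p_t\in D_t$, which is the claim.
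\end{proof}

We can now prove the theorem of Eising and Camlibel.

\begin{theorem}[{\cite[Thm.~3.7]{EC}}]\label{thm:main}
Let $H:\R^n\rightrightarrows\R^n$ be a closed convex process, let $K\subseteq\R^n$ be a weakly $H$ invariant closed convex cone, and put $W=\lin(K)$. Assume that
\begin{enumerate}
\item[\rm(a)] $H(0)\cap K$ is a subspace,
\item[\rm(b)] $W$ is weakly $L_-(H)$ invariant,
\item[\rm(c)] $W\subseteq(L_-(H)-\lambda I)W$ for all $\lambda\ge0$.
\end{enumerate}
Then $K=W$ if and only if every eigenvector of $H$ in $K$ with a nonnegative eigenvalue lies in $W$.
\end{theorem}

\begin{proof}
The ``only if'' part is trivial. We assume $K\ne W$ and find an eigenvector in $K\setminus W$ with a nonnegative eigenvalue.

Let $P$ be the orthogonal projection onto $W^\perp$. Since $K+W=K$, we have $PK=K\cap W^\perp\neq\{0\}$. Put $N=H(0)\cap K$ and consider the closed convex cone
\[
G=\{(x,y)\in\gr(H)\mid x\in K\cap W^\perp,\ y\in K\cap N^\perp\}.
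\]
It has two properties.
\begin{enumerate}
\item[(i)] \emph{Every $x\in PK$ is the first component of a pair in $G$.} Take $y\in H(x)\cap K$ and let $z$ be its orthogonal projection onto the subspace $N$. Then $-z\in H(0)\cap K$, so $(x,y-z)\in G$.
\item[(ii)] \emph{Every nonzero $(x,y)\in G$ has $x\in K\setminus W$.} Indeed, $x\in W$ forces $x=0$, and then $y\in N\cap N^\perp=\{0\}$.
\end{enumerate}
Let $B\subseteq G$ be the convex hull of the unit vectors of $G$, a compact set. By (i), it is nonempty and every vector of $PK$ is a nonnegative multiple of the first component of a pair in $B$. So Lemma~\ref{lem:ivt} applies to $S=\{(x,Py)\mid(x,y)\in B\}$ and yields $(x,y)\in B$ and $t\in[0,1]$ with $tx=(1-t)Py$. By (ii) and the convexity of $K\setminus W$, we have $x\in K\setminus W$. In particular $x\ne0$, so $t<1$. With $\lambda=t/(1-t)\ge0$ we get
\[
\lambda x-y=Py-y\in W .
\]

By (c), there are $u\in K$ and $v\in H(u)$ with $\lambda x-y=v-\lambda u$. Therefore
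\begin{equation}\label{eq:lift}
\lambda(x+u)=y+v\in H(x+u),
\end{equation}
and $x+u\in K\setminus W$ by \eqref{eq:add}.
\end{proof}

For pointed $K$, assumptions (b) and (c) hold trivially, so we have also proved the pointed theorem recalled in the introduction. The following example shows the function $f$ in a simple case.

\begin{example}
Take $H(x)=[\tfrac12x,2x]$ on $K=[0,\infty)$, as in \cite[Ex.~3.3]{EC}, and apply the lemma to the section $S=\{1\}\times[\tfrac12,2]$ of its graph. Then $D_t=[3t-2,\tfrac12(3t-1)]$ and $f(t)=p_t$. This function is negative for $t<\tfrac13$, zero on $[\tfrac13,\tfrac23]$ and positive for $t>\tfrac23$. Its zeros give exactly the eigenvalues $\lambda\in[\tfrac12,2]$.
\end{example}

\section{Weakening the assumptions}\label{sec:assumptions}

The proof above never used (b), and it used (c) only in the weaker form
\begin{equation}\label{eq:range}
\lin(K)\subseteq(H-\lambda I)K\qquad\text{for all }\lambda\ge0.
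\end{equation}
Assumption (a) and the closedness of $H$ served only to produce the compact set $B$. At the price of Zorn's lemma, they can be removed as well. We pass to a minimal invariant set, a standard device in fixed point theory (see e.g.\ \cite{Kirk}), and use the link between invariant cones and duality that goes back to \cite{AFO}.

For a convex cone $E$ in a Euclidean space $V$, let $E^+=\{p\in V\mid\ip{p}{z}\ge0\text{ for all }z\in E\}$. Then $E$ is a subspace if and only if $E^+$ is. This holds because $E^{++}$ is the closure of $E$, and a convex set has the same relative interior as its closure \cite[Thms.~14.1 and 6.3]{Rockafellar}.

\begin{theorem}\label{thm:general}
Let $H:\R^n\rightrightarrows\R^n$ be any convex process and let $K$ be a weakly $H$ invariant closed convex cone satisfying \eqref{eq:range}. If $K\ne\lin(K)$, then $K\setminus\lin(K)$ contains an eigenvector of $H$ with a nonnegative eigenvalue.
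\end{theorem}

\begin{proof}
Put $W=\lin(K)$. Call a closed convex cone $M$ \emph{admissible} if $W\subsetneq M\subseteq K$ and $H(x)\cap K\subseteq M$ for all $x\in M$. The cone $K$ is admissible. So is the intersection of a chain of admissible cones, because each of them meets the unit sphere of $W^\perp$ in a nonempty compact set. By Zorn's lemma there is a minimal admissible cone $M$. It is not a subspace, since $W\subsetneq M\subseteq K$.

Working in the span $V$ of $M$, define for $t\in[0,1]$ the convex cones
\[
E_t=\{tx-(1-t)y\mid x\in M,\ y\in H(x)\cap K\}+W .
\]
Then $E_0\subseteq-M$, and $E_1=M$ by weak invariance. We claim that
\begin{equation}\label{eq:dichotomy}
E_t^+\subseteq M^+\cup-M^+ .
\end{equation}
This is clear for $t=1$. If $t<1$ and $p\in E_t^+$, then $p\perp W$, and $(1-t)\ip{p}{y}\le t\ip{p}{x}$ whenever $x\in M$ and $y\in H(x)\cap K$. So the cone $\{x\in M\mid\ip{p}{x}\le0\}$ is either equal to $W$ or admissible. In the first case $p\in M^+$. In the second it equals $M$, and $p\in-M^+$. This proves \eqref{eq:dichotomy}.

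Next we show that some $E_t$ is a subspace. Suppose not. Then no $E_t^+$ is a subspace, and in particular none is $\{0\}$. By \eqref{eq:dichotomy}, the two sets
\[
T_\pm=\{t\in[0,1]\mid E_t^+\cap\pm M^+\text{ contains a unit vector}\}
\]
cover $[0,1]$. They are closed, because $\{(t,p)\mid p\in E_t^+,\ |p|=1\}$ is compact. As $1\in T_+$ and $0\in T_-$, they have a common point $t$. Take any nonzero $p\in E_t^+\cap M^+$ and $q\in E_t^+\cap-M^+$. The segment from $p$ to $q$ is covered by the closed sets $M^+$ and $-M^+$, so it meets their intersection, which is $\{0\}$ because $M$ spans $V$. Hence every such $p$ is a negative multiple of every such $q$. By \eqref{eq:dichotomy}, $E_t^+$ is then a line, a contradiction.

Fix $t$ such that $E_t$ is a subspace. Then $t<1$, since $E_1=M$. Choose $x_1\in M\setminus W$ and $y_1\in H(x_1)\cap K$. The negative of $tx_1-(1-t)y_1$ lies in $E_t$, so there are $x_2\in M$ and $y_2\in H(x_2)$ such that $x=x_1+x_2$ and $y=y_1+y_2\in H(x)$ satisfy $tx-(1-t)y\in W$. Thus $\lambda x-y\in W$ for $\lambda=t/(1-t)$, and $x\in K\setminus W$ by \eqref{eq:add}. Using \eqref{eq:range}, we conclude as in \eqref{eq:lift}.
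\end{proof}

Neither \eqref{eq:range} nor the closedness of $K$ can be omitted.

\begin{example}
Let $\mu\ge0$ and let $H$ be the linear map $(a,b)\mapsto(\mu a+b,\mu b)$, whose eigenvectors all lie on the line $b=0$. The half-plane $K=\{(a,b)\mid b\ge0\}$ is invariant and has no eigenvector outside $\lin(K)$, although the inclusion in \eqref{eq:range} fails only at $\lambda=\mu$. For $\mu=1$, the non-closed pointed cone $\{(a,b)\mid b>0\}\cup\{0\}$ is invariant, satisfies \eqref{eq:range}, and contains no eigenvector.
\end{example}

\end{document}
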